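# Network Newton: The Optimal Quadratic Convergence Phase

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decentralized minimization of a penalized consensus objective is studied under the budget of the network Newton method NN-$K$: one local Hessian and $K+1$ exchanges with neighbors per iteration. Mokhtari, Ling and Ribeiro proved that NN-$K$ converges quadratically on an interval whose endpoints have ratio at most $(1+\mu/2)^{(K+1)/2}$, where $\mu$ is proportional to the inverse penalty coefficient. This paper determines the best convergence that any method with this budget can guarantee. (i) We give a globally convergent method of the same cost whose quadratic interval has ratio at least $\frac12\theta^{-(K+1)}$, where $\log(1/\theta)\approx\sqrt{2\mu}$ for small $\mu$. (ii) We prove a lower bound on the whole error curve, covering both the quadratic and the linear phase and allowing messages of any size. For $K$ above an explicit threshold, and from initial points near the solution, no method improves on ours by more than six iterations in the worst case, at any accuracy. (iii) We solve the same problem for the error at the worst node. There acceleration is impossible, and NN-$K$ is optimal up to a factor of two in exchanges and a constant number of iterations.

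## I. Introduction

Decentralized optimization asks the nodes of a network to minimize a sum of private costs while talking only to their neighbors. A standard approach, implicit in distributed gradient descent [3], replaces agreement between neighbors by a quadratic penalty. The network Newton method NN-$K$ [1], [2] minimizes the penalized objective by approximating each Newton step with $K+1$ rounds of exchanges. The main result of [2], its Theorem 2, is that NN-$K$ passes through a phase of quadratic convergence and then returns to a linear rate. That result does not say how long the phase could be for a better method of the same cost.

Later work considered other Hessian splittings [4] and asynchronous updates [5]. The closest result is the method DINAS [6]. It converges quadratically in outer iterations by solving the Newton system with increasing accuracy, as in [7]. Its parameter-free inner solver contracts by $1/(1+\alpha m)$ per round, in the notation of Section II, and each iteration computes a network-wide maximum. Methods that transmit Hessian information are studied in [8], [9]. Lower bounds are known for each resource separately. First order methods need order $\mu^{-1/2}\log(1/\varepsilon)$ rounds in the worst case, which is nearly attained [10], and centralized second order methods need order $\log\log(1/\varepsilon)$ evaluations [11], [12]. These bounds leave multiplicative constants open and do not describe how the two resources interact.

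This paper describes that interaction. We introduce a method, PRN-$K$, with the iteration cost of NN-$K$ (Section II). It has a much longer quadratic phase (Theorem 1), which it reaches from any initial point (Theorem 2). From a small normalized initial error $Q$, its error after $t$ iterations is governed by

$$\Lambda_t(\tau,a):=\max_{0\le s\le t}\ \tau^{\,t-s}a^{2^s},$$

with $\tau=\theta^{K+1}$ and $a$ proportional to $Q$. We then show that a curve of the same form, with the same $\tau$, bounds every method from below (Theorem 3). Thus the two phases belong to the problem, and their durations add. This determines the optimal number of iterations up to a small additive term (Corollary 1). The same holds for the error at the worst node, with $\theta$ replaced by $1/(1+\mu)$. Letting $K$ grow gives the optimal leading constants for evaluations and rounds simultaneously (Section IV). We finish with a numerical comparison of the guarantees (Section V) and concluding remarks (Section VI).

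Several ingredients are borrowed. The inner recursion is a Peaceman–Rachford iteration [13] on the edges, as in [14], with strong convexity moved between the two terms, as in [15]. With exact local minimization its factor $\theta$ is the known one [16]. The damped steps adapt Doikov's accelerated Newton method and its proof [17]. The lower bound combines a resisting oracle [11] with the finite speed of information in a network [18]. To our knowledge, the analysis with one Hessian per $K+1$ rounds, the joint lower bound, and their agreement are new.

**Notation.** We stack vectors $x_i\in\mathbb R^p$ as $y=[x_1;\dots;x_n]$. The Euclidean and spectral norms are written $\|\cdot\|$, and $\|y\|_\infty:=\max_i\|x_i\|$. The Kronecker product is $\otimes$. Logarithms without a base are natural.

## II. Algorithm definition

Node $i$ of a connected undirected network holds an $m$-strongly convex function $f_i$. The weight matrix $W=[w_{ij}]$ is symmetric and nonnegative with unit row sums. For $i\ne j$, the weight $w_{ij}$ is positive exactly when $i$ and $j$ are neighbors. With $Z=W\otimes I$ and $\alpha>0$, the goal, as in [2], is the minimizer $y^*=[x_1^*;\dots;x_n^*]$ of

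$$F(y)=\tfrac12\,y^T(I-Z)y+\alpha\sum_i f_i(x_i).\tag{1}$$

Let $\delta\in[0,1)$ be a lower bound on the weights $w_{ii}$, and define

$$\mu:=\frac{\alpha m}{1-\delta},\qquad \theta:=1+\mu-\sqrt{\mu(2+\mu)}\in(0,1).\tag{2}$$

Equivalently, $\theta+\theta^{-1}=2(1+\mu)$, or $2\theta\mu=(1-\theta)^2$.

### A. Network Newton and its quadratic phase

Let $g_t=\nabla F(y_t)$, let $G_t$ be block diagonal with blocks $\nabla^2f_i(x_{i,t})$, and let $Z_d$ be the diagonal of $Z$. For $\sigma\in\{1,2\}$, split $\nabla^2F(y_t)=D_t-B$ with $D_t=\alpha G_t+\sigma(I-Z_d)$. Starting from $d^{(-1)}=0$, compute

$$d^{(k)}=D_t^{-1}\big(Bd^{(k-1)}-g_t\big),\quad k=0,\dots,K,\qquad y_{t+1}=y_t+\epsilon\, d^{(K)}.\tag{3}$$

The choice $\sigma=2$ is NN-$K$. The choice $\sigma=1$ is the block Jacobi splitting (see [4]), and we call the resulting method JN-$K$. Write $\rho_\sigma:=\sigma/(\sigma+\mu)$.

Theorem 2 of [2] states that, after an initial period, NN-$K$ reduces $\|D_{t-1}^{-1/2}g_t\|$ quadratically while

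$$\frac{\sqrt{\eta_t}(1-\sqrt{\eta_t})}{\epsilon^2\Gamma_2}\le\|D_{t-1}^{-1/2}g_t\|<\frac{1-\sqrt{\eta_t}}{\epsilon^2\Gamma_2}.\tag{4}$$

Here $\eta_t\ge1-\epsilon+\epsilon\rho_2^{K+1}$, and $\Gamma_2$ depends on an upper bound for the local Hessians. The endpoints of (4) have ratio at most $\rho_2^{-(K+1)/2}$.

No analysis of NN-$K$ can improve the factor $\rho_2$. If $f_i(x)=\frac m2\|x\|^2$, all $w_{ii}=\delta$, and all nodes start at the same point, then $y_t=(1-\epsilon+\epsilon\rho_2^{K+1})^ty_0$. We therefore change the inner recursion.

### B. Peaceman–Rachford Newton

Let $\pi_{ij}$ be the entries of the symmetric stochastic matrix $(W-\delta I)/(1-\delta)$, and put $P=[\pi_{ij}]\otimes I$. The function $\Psi(y):=\frac1m\sum_if_i(x_i)-\frac12\|y\|^2$ is convex and separable, and

$$\frac{F(y)}{\alpha m}=\frac1{2\mu}\,y^T\big[(1+\mu)I-P\big]y+\Psi(y).\tag{5}$$

By (2), the condition $\nabla F(y^*)=0$ can be written as

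$$(1-\theta^2)y^*+(1-\theta)^2\nabla\Psi(y^*)=2\theta(Py^*-\theta y^*).\tag{6}$$

PRN-$K$ stores an iterate $y_t$, an average $\bar y_t$, and two auxiliary vectors $z^0,z^{-1}$. All four are initialized at $y_0$. Given a stepsize $\epsilon_t\in(0,1]$, iteration $t$ evaluates derivatives at $\hat y_t=(1-\epsilon_t)\bar y_t+\epsilon_ty_t$ and forms the affine map

$$h_t(v):=\nabla\Psi(\hat y_t)+\Big[\epsilon_t\nabla^2\Psi(\hat y_t)+\frac{1-\epsilon_t}{\epsilon_t}I\Big](v-y_t).\tag{7}$$

For $\epsilon_t=1$ this is the Newton linearization of $\nabla\Psi$ at $y_t$. For $k=0,\dots,K$, the nodes obtain $v^k$ and $z^{k+1}$ from

$$(1-\theta^2)v^k+(1-\theta)^2h_t(v^k)=2\theta\big(Pz^k-\theta z^{k-1}\big),\tag{8}$$

$$z^{k+1}=(1-\theta^2)v^k+\theta^2z^{k-1}.\tag{9}$$

The new iterate is

$$y_{t+1}=v^K\ \text{ if }\epsilon_t=1,\qquad y_{t+1}=\frac{1-\theta}{1-\theta^{K+1}}\sum_{k=0}^K\theta^{K-k}v^k\ \text{ if }\epsilon_t<1.\tag{10}$$

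Finally $\bar y_{t+1}=(1-\epsilon_t)\bar y_t+\epsilon_ty_{t+1}$, and $(z^{K+1},z^K)$ becomes the pair $(z^0,z^{-1})$ of the next iteration.

**Remark 1.** The system (8) is block diagonal and positive definite, and its matrix does not depend on $k$. Only $Pz^k$ needs communication. Each node thus evaluates one gradient and one Hessian, factors one $p\times p$ matrix, and broadcasts $K+1$ vectors per iteration, as in NN-$K$. The inner recursion is not restarted when the Hessians change, so no constant factor is lost from one iteration to the next.

## III. Convergence rate

The following assumptions hold throughout. They are those of [2] without the upper bound on the Hessians.

**Assumption 1.** For all $i$, $w_{ii}\ge\delta$, where $0\le\delta<1$.

**Assumption 2.** Each $f_i$ is twice differentiable with $\nabla^2f_i\succeq mI$, where $m>0$.

**Assumption 3.** Each $\nabla^2f_i$ is Lipschitz continuous with constant $L>0$.

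Put $\ell:=L/m$. The block diagonal Hessian of $\Psi$ is $\ell$-Lipschitz, so

$$\|\nabla\Psi(y')-\nabla\Psi(y)-\nabla^2\Psi(y)(y'-y)\|\le\tfrac\ell2\|y'-y\|^2.\tag{11}$$

We also use the nonnegative convex function $\tilde\Psi(y):=\Psi(y)-\Psi(y^*)-\nabla\Psi(y^*)^T(y-y^*)$. Within an iteration of PRN-$K$, define

$$a^k_{ij}:=\frac{(z_j^k-x_j^*)-\theta(z_i^{k-1}-x_i^*)}{1-\theta},\qquad U_k:=\Big(\sum_{i,j}\pi_{ij}\|a_{ij}^k\|^2\Big)^{1/2}.\tag{12}$$

Let $V_t$ be the value of $U_0$ in iteration $t$, so that $V_{t+1}=U_{K+1}$. This error measure does not involve the Hessians, and it evolves as follows.

**Lemma 1.** *In round $k$ of iteration $t$, let $e=v^k-y^*$ and $q=h_t(v^k)-\nabla\Psi(y^*)$. Then*

$$U_{k+1}^2=\theta^2U_k^2-(1-\theta^2)\,e^Tq,\tag{13}$$

$$(1+\theta)\|e\|\le U_{k+1}+\theta U_k.\tag{14}$$

*At initialization,*

$$\|y_0-y^*\|\le V_0,\qquad V_0^2+2\tilde\Psi(y_0)=\frac{2(F(y_0)-F(y^*))}{\alpha m}.\tag{15}$$

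**Proof.** See Appendix A. ∎

### A. Quadratic convergence phase

We treat two settings together. Each has a method, an error $E_t$, a condition on the initial point with parameter $Q$, a factor $\gamma$, and a sequence $u_t\ge E_t$.

- **Euclidean setting.** The method is PRN-$K$ and $\gamma=\theta$. The error is $E_t=\ell\|y_t-y^*\|$, the initial condition is $2\ell^2(F(y_0)-F(y^*))\le\alpha mQ^2$, and $u_t=\max\{2\ell V_t,E_t\}$.
- **Worst node setting.** The method is JN-$K$ and $\gamma=\rho_1=1/(1+\mu)$. The error is $E_t=\ell\|y_t-y^*\|_\infty$, the initial condition is $E_0\le Q$, and $u_t=E_t$.

In both settings we write $\tau:=\gamma^{K+1}$. In both we have $u_0\le2Q$, by (15) in the Euclidean case.

**Lemma 2.** *In either setting, if $u_t\le1$ and iteration $t$ uses the unit stepsize, then*

$$u_{t+1}\le\tau u_t+(1-\tau)u_t^2.\tag{16}$$

*The worst node statement also holds for NN-$K$ with $\gamma=\rho_2$.*

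**Proof.** See Appendix B. ∎

The recursion (16) has no transient term, and it does not depend on the condition numbers of the $f_i$. It gives both the quadratic phase and the full error curve.

**Theorem 1.** *Consider any of the methods in Lemma 2 with unit stepsize and any $K\ge0$. Whenever $u_t$ lies in the nonempty interval*

$$\tau\le u_t<\frac1{2-\tau},\tag{17}$$

*the convergence is quadratic:*

$$u_{t+1}\le(2-\tau)u_t^2<u_t.\tag{18}$$

*If $u_0\le1/4$, then $u_t\le2\Lambda_t(\tau,2u_0)$ for all $t$. In particular, if $Q\le1/8$, then*

$$E_t\le2\Lambda_t(\tau,4Q)\qquad\text{for all }t\ge0.\tag{19}$$

**Proof.** The interval is nonempty because $\tau(2-\tau)<1$. On it $\tau u_t\le u_t^2$, so (16) gives (18).

Now let $a=2u_0\le1/2$. By (16), all $u_j\le1/4$ and $u_{j+1}\le[1-\frac34(1-\tau)]u_j$. Let $s$ be the first index with $a^{2^s}<2\tau$. For $j<s$ we have $\tau\le a^{2^j}/2$, so induction on (16) gives $u_j\le a^{2^j}/2$ for all $j\le s$. This settles the case $t\le s$ and shows that $u_s<\tau$.

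For $t>s$, write (16) as $u_{j+1}\le\tau u_j(1+\frac{1-\tau}{\tau}u_j)$. Since $\sum_{j\ge s}u_j\le\frac{4u_s}{3(1-\tau)}$, we obtain

$$u_t\le\tau^{t-s}u_s\exp\Big(\frac{4u_s}{3\tau}\Big)\le e^{4/3}\tau^{t-s}u_s\le2\tau^{t-s}a^{2^s}.$$

The bound (19) follows from $u_0\le2Q$. ∎

**Remark 2.** The intervals (4) and (17) concern different error measures, so we compare the ratios of their endpoints. For PRN-$K$, put $\lambda=\log(1/\theta)$. Then $\cosh^2(\lambda/2)=1/\rho_2$, and the ratio in (17) satisfies

$$\frac1{\tau(2-\tau)}\ge\frac{(1+\tau)^2}{4\tau}=\cosh^2\frac{(K+1)\lambda}2\ge\rho_2^{-(K+1)}.$$

For all parameters, this is at least the square of the ratio in (4). It is also at least $\frac12\theta^{-(K+1)}$. For small $\mu$, its logarithm eventually grows by about $\sqrt{2\mu}$ per added round, against at most $\mu/4$ in (4).

### B. Arbitrary initial points

In the Euclidean setting with $Q>1/8$, PRN-$K$ starts with damped steps. Set $Q_0=\sqrt2\,Q$ and

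$$\epsilon_t=\min\Big\{\frac{1-\tau}2,\ (2Q_t)^{-1/3}\Big\},\qquad Q_{t+1}=\sqrt{1-\epsilon_t}\;Q_t,\tag{20}$$

until the first index $t_0$ with $Q_{t_0}\le1/12$. For $t\ge t_0$, set $\epsilon_t=1$.

**Theorem 2.** *With these stepsizes, for every $K\ge0$, PRN-$K$ satisfies $u_{t_0}\le1/4$, where*

$$t_0\le1+9Q^{1/3}+\frac{4\log(17Q)}{1-\tau}.\tag{21}$$

*Hence Theorem 1 applies from $t_0$ on, and $E_t\le2\Lambda_{t-t_0}(\tau,1/2)$ for all $t\ge t_0$.*

**Proof.** See Appendix C. ∎

The stepsize in [2] is constant and may be far below one for a distant initial point, which keeps $\eta_t$ near one for every $K$. Here the initial point affects only $t_0$, and the interval (17) is unchanged.

### C. Lower bound and optimality

A *$K$-round method* is any deterministic procedure of the following form. All nodes know $W$, $y_0$ and all parameters. In each iteration, node $i$ evaluates $f_i$, $\nabla f_i$ and $\nabla^2f_i$ at one point of its choice. It then takes part in $K+1$ rounds of arbitrary messages with its neighbors and outputs an estimate of $x_i^*$. Memory, local computation and message size are unlimited. NN-$K$, JN-$K$ and PRN-$K$ are all of this form.

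Let $\kappa=\sqrt{1-\theta}$ in the Euclidean setting and $\kappa=1$ in the worst node setting.

**Theorem 3.** *Fix either setting, any $\alpha,m,L,\delta,K,t$, and $0<Q\le1$. Put $b=Q/720$. For every $K$-round method there is an instance satisfying Assumptions 1–3 and the initial condition, with $p=1$ and $m\le f_i''\le4m$, on which*

$$E_t\ \ge\ \mathcal E_t:=\max\Big\{120\,b^{2^t},\ \ 120\,\gamma\kappa\,\Lambda_t(\tau,b),\ \ \tfrac16\gamma\,\tau^tQ\Big\}.\tag{22}$$

**Proof.** See Appendix D. ∎

The middle term expresses the interaction of the two resources. A perturbation of size $b^{2^s}$ can be hidden from the first $s$ evaluations. Once it is found, only $(K+1)(t-s)$ rounds remain to report it, and it still affects nodes farther away than that. Comparing (19) with (22) gives the following result.

**Corollary 1.** *Let $Q\le1/8$, and run the method of either setting with unit stepsize. On every instance and for every $t$, if $\tau\ge1/2$ then $E_t\le96\,\mathcal E_t$. If $\tau<1/2$, then $E_{t+g}\le\mathcal E_t$, where*

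$$g=\min\Big\{5+\Big\lceil\frac{\log(48/\kappa)}{\log(1/\tau)}\Big\rceil,\ \ 7+\big\lceil\log_2\log_2(1/\tau)\big\rceil\Big\}.\tag{23}$$

*In particular, $g\le6$ whenever $\tau\le\kappa/48$, and $g\le11$ in the worst node setting.*

**Proof.** Put $a=4Q=2880\,b\le1/2$. In $\Lambda_t(\tau,a)$, the ratio of term $s+1$ to term $s$ is $a^{2^s}/\tau$. If $\tau\ge1/2$, the term $s=0$ is the largest, so $E_t\le8\tau^tQ$. Since $\gamma\ge\tau\ge1/2$, we also have $\mathcal E_t\ge\tau^tQ/12$.

Now let $\tau<1/2$ and $S=\lceil\log_2\log_2(1/\tau)\rceil$. The terms do not increase from $s=S$ on. Hence $E_{t+S+7}\le8\tau^{t+7}Q\le\gamma\tau^tQ/6$, which gives the second entry of (23).

For the first entry, note that $a^{16}\le2^{-15}a\le b$. In $\Lambda_{t+4+j}(\tau,a)$:

- the terms with $s<4$ are at most $\tau^{t+j}a\le2880\,\tau^j\Lambda_t(\tau,b)$;
- the terms with $4\le s\le t+4$ are at most $\tau^j\Lambda_t(\tau,b)$;
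- the remaining terms are at most $b^{2^t}$.

Take $j=1+\lceil\log(48/\kappa)/\log(1/\tau)\rceil$, so that $\tau^j\le\gamma\kappa/48$. Then (19) gives $E_{t+4+j}\le\mathcal E_t$. ∎

**Remark 3.** The optimal factor per round depends on the norm. For small $\mu$ it is $\theta\approx1-\sqrt{2\mu}$ for the Euclidean error and $\rho_1\approx1-\mu$ for the worst node. Since $\rho_2^2\le\rho_1$, the original method NN-$(2K+1)$ meets the guarantee of JN-$K$. For the worst node, network Newton is therefore optimal in the sense of Corollary 1 after doubling the number of rounds.

**Remark 4.** Theorem 3 is a worst case statement over networks, and the hard network grows with $t$ and $K$. It limits guarantees that, like those of [2], do not depend on the network size. On a fixed network, faster convergence is possible by exploiting its spectral gap [10] or by circulating Hessians [8].

## IV. Implementation issues

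Algorithm 1 lists the operations of one node. It uses $\alpha$, $m$, $\delta$ and any valid bound $Q$. The stepsize rule of [2] likewise needs $L$ and the initial objective gap. Each node computes the schedule (20) by itself, so no line search or network-wide aggregation is needed.

**Algorithm 1** (PRN-$K$ at node $i$). Initialize $\bar x_{i,0}=z_i^0=z_i^{-1}=x_{i,0}$. For $t=0,1,\dots$:

1. Evaluate $\nabla f_i$ and $\nabla^2f_i$ at $(1-\epsilon_t)\bar x_{i,t}+\epsilon_tx_{i,t}$, and factor block $i$ of (8).
2. For $k=0,\dots,K$, exchange $z_i^k$ with the neighbors, solve block $i$ of (8), and apply (9).
3. Compute $x_{i,t+1}$ by (10), and set $\bar x_{i,t+1}=(1-\epsilon_t)\bar x_{i,t}+\epsilon_tx_{i,t+1}$.
4. Replace $(z_i^0,z_i^{-1})$ by $(z_i^{K+1},z_i^K)$.

Lemma 2 concerns a single iteration, so $K$ may vary once unit steps are in use. This extends the quadratic phase to any prescribed accuracy.

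**Proposition 1.** *In either setting, let $u_0\le1/4$ and $0<\varepsilon\le1/4$. Put $T=\lceil\log_2\log_2(1/\varepsilon)\rceil$ and $\bar u_t=\frac12\varepsilon^{2^{t-T}}$. Use unit stepsizes and $\lceil\log(1/\bar u_t)/\log(1/\gamma)\rceil$ rounds in iteration $t$. Then $E_T\le\varepsilon$, and the total number of rounds is at most*

$$T+\frac{\log(1/\varepsilon)+T\log2}{\log(1/\gamma)}.$$

**Proof.** We have $u_0\le1/4\le\bar u_0$. In iteration $t$ the linear coefficient in (16) is at most $\bar u_t$, so by induction $u_{t+1}\le2\bar u_t^2=\bar u_{t+1}$. The count follows from $\sum_{t<T}\log(1/\bar u_t)\le T\log2+\log(1/\varepsilon)$. ∎

The proof of the first term in (22) does not use the number of rounds, and the proof of the third uses only their total. For fixed parameters, every schedule therefore needs $\log_2\log_2(1/\varepsilon)-O(1)$ evaluations and $\log(1/\varepsilon)/\log(1/\gamma)-O(1)$ rounds. Proposition 1 attains both leading constants.

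## V. Numerical analysis

We evaluate the guarantees at $\alpha=10^{-2}$, $m=10^{-2}$ and $\delta=0.6$, the values in the first experiment of [2]. Then $\mu=2.5\times10^{-4}$ and $\log(1/\theta)\approx0.02236$. The table shows the rounds per iteration with which each result gives a quadratic interval whose endpoints have ratio $100$. These figures are computed from the worst case bounds and are not simulations.

| Result | Method | Rounds $K+1$ |
|---|---|---|
| Theorem 2 of [2], in the most favorable case | NN-$K$ | $\approx7.4\times10^4$ |
| Theorem 1, worst node | NN-$K$ | $\approx4.2\times10^4$ |
| Theorem 1, worst node | JN-$K$ | $\approx2.1\times10^4$ |
| Theorem 1, Euclidean | PRN-$K$ | $237$ |

## VI. Conclusions

With one Hessian and $K+1$ rounds per iteration, the optimal worst case error near the solution is squared at each iteration until it reaches about $\gamma^{K+1}$. It then contracts by $\gamma^{K+1}$ per iteration. The optimal factor is $\gamma=\theta$ for the Euclidean error, attained by PRN-$K$, and $\gamma=1/(1+\mu)$ for the worst node, attained by JN-$K$. Both methods exchange only vectors, and larger messages do not improve these factors.

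We do not claim that the damped phase is optimal. Its exponent $1/3$ exceeds the centralized exponent $2/7$ [12], and the Euclidean parameter $Q$ grows with the number of nodes.

## Appendix A: Proof of Lemma 1

Subtract (6) from (8) and divide by $1-\theta$. Block $i$ of the result is

$$(1+\theta)e_i+(1-\theta)q_i=2\theta\sum_j\pi_{ij}a_{ij}^k.\tag{24}$$

By (9), $z_i^{k+1}-x_i^*=(1-\theta^2)e_i+\theta^2(z_i^{k-1}-x_i^*)$. Inserting this in (12) gives

$$a_{ji}^{k+1}=(1+\theta)e_i-\theta a_{ij}^k.\tag{25}$$

Take squared norms and sum with the weights $\pi_{ij}=\pi_{ji}$, whose rows sum to one:

$$U_{k+1}^2=\theta^2U_k^2+(1+\theta)\sum_ie_i^T\Big[(1+\theta)e_i-2\theta\sum_j\pi_{ij}a_{ij}^k\Big].$$

The bracket equals $-(1-\theta)q_i$ by (24), which proves (13). Next, write (25) as $(1+\theta)e_i=a_{ji}^{k+1}+\theta a_{ij}^k$. The triangle inequality in the $\pi$-weighted norm proves (14).

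At initialization, put $e_0=y_0-y^*$. Then

$$V_0^2=\frac{e_0^T[(1+\theta^2)I-2\theta P]e_0}{(1-\theta)^2}=\frac1\mu\,e_0^T[(1+\mu)I-P]e_0.$$

This is at least $\|e_0\|^2$ because $P\preceq I$. Expanding (5) around $y^*$, where the gradient vanishes, gives the equality in (15). ∎

## Appendix B: Proof of Lemma 2

**Euclidean setting.** Let $r=h_t(y^*)-\nabla\Psi(y^*)$. Since $\epsilon_t=1$, inequality (11) gives $\|r\|\le\frac\ell2\|y_t-y^*\|^2$. In each round $q=r+\nabla^2\Psi(y_t)e$, so $e^Tq\ge-\|r\|\|e\|$. Then (13) and (14) imply

$$U_{k+1}^2-\theta^2U_k^2\le(1-\theta)\|r\|\,(U_{k+1}+\theta U_k).$$

Hence $U_{k+1}\le\theta U_k+(1-\theta)\|r\|$, which is trivial if $U_{k+1}+\theta U_k=0$. By induction, $U_k\le\theta^kV_t+(1-\theta^k)\|r\|$.

Both $U_{K+1}$ and $\theta U_K$ are therefore at most $R:=\tau V_t+(1-\tau)\|r\|$. So $V_{t+1}\le R$, and (14) with $k=K$ gives $\|y_{t+1}-y^*\|\le2R$. It follows that $u_{t+1}\le2\ell R\le\tau u_t+(1-\tau)u_t^2$.

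**Worst node setting.** Put $e^{(k)}=y_t+d^{(k)}-y^*$ and $u^{(k)}=\ell\|e^{(k)}\|_\infty$. By (3),

$$D_te^{(k)}=Be^{(k-1)}+\big[\nabla^2F(y_t)(y_t-y^*)-g_t\big].$$

Because $\nabla F(y^*)=0$, block $i$ of the bracket is $\alpha$ times a Taylor remainder of $\nabla f_i$. Its norm is at most $\frac{\alpha L}2\|x_{i,t}-x_i^*\|^2\le\alpha mu_t^2/\ell$.

The blocks in row $i$ of $B$ are nonnegative multiples of the identity, with coefficients summing to $\beta_i:=\sigma(1-w_{ii})$. Block $i$ of $D_t$ is at least $(\beta_i+\alpha m)I$. Thus

$$\ell\|e_i^{(k)}\|\le u_t^2+\frac{\beta_i}{\beta_i+\alpha m}\big(u^{(k-1)}-u_t^2\big).$$

The fraction lies in $[0,\rho_\sigma]$, and $u^{(-1)}=u_t\ge u_t^2$. Induction gives $u^{(k)}-u_t^2\le\rho_\sigma^{k+1}(u_t-u_t^2)$. The case $k=K$ is (16). ∎

## Appendix C: Proof of Theorem 2

Fix $t<t_0$ and write $\epsilon=\epsilon_t\le1/2$. Define

$$J(v):=2(v-y^*)^T\big(h_t(v)-\nabla\Psi(y^*)\big)+\|v-y^*\|^2.$$

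This is a convex quadratic with $J(y^*)=0$. We bound it from above using the inner rounds and from below using the model (7).

**Upper bound.** By (14) and convexity of the square, $(1+\theta)\|v^k-y^*\|^2\le U_{k+1}^2+\theta U_k^2$. Together with (13), this gives

$$(1-\theta^2)J(v^k)\le2(\theta^2U_k^2-U_{k+1}^2)+(1-\theta)(U_{k+1}^2+\theta U_k^2)=(1+\theta)(\theta U_k^2-U_{k+1}^2).$$

Multiply by $\theta^{K-k}/(1+\theta)$, sum over $k$, and apply Jensen's inequality to the average in (10):

$$V_{t+1}^2+(1-\tau)J(y_{t+1})\le\tau V_t^2.\tag{26}$$

**Lower bound.** This step follows [17]. Let $\varrho=(1-\epsilon)/(\ell\epsilon^3)$, take any $v$ with $\|v-y^*\|\le\varrho$, and put $\bar v=(1-\epsilon)\bar y_t+\epsilon v$. Since $\bar v-\hat y_t=\epsilon(v-y_t)$, (7) and (11) give

$$h_t(v)-\nabla\Psi(y^*)=\nabla\tilde\Psi(\bar v)+\frac{1-\epsilon}\epsilon(v-y_t)+r,\qquad\|r\|\le\frac{\ell\epsilon^2}2\|v-y_t\|^2.$$

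Take the inner product with $2\epsilon(v-y^*)$. The three terms satisfy

$$\begin{aligned}
2\epsilon(v-y^*)^T\nabla\tilde\Psi(\bar v)&\ge2\tilde\Psi(\bar v)-2\tilde\Psi\big((1-\epsilon)\bar y_t+\epsilon y^*\big)\ge2\tilde\Psi(\bar v)-2(1-\epsilon)\tilde\Psi(\bar y_t),\\
2(1-\epsilon)(v-y^*)^T(v-y_t)&=(1-\epsilon)\big(\|v-y^*\|^2+\|v-y_t\|^2-\|y_t-y^*\|^2\big),\\
2\epsilon(v-y^*)^Tr&\ge-(1-\epsilon)\|v-y_t\|^2.
\end{aligned}$$

The first line uses convexity and $\tilde\Psi(y^*)=0$. With $C_t:=2\tilde\Psi(\bar y_t)+\|y_t-y^*\|^2$, adding them yields

$$\epsilon J(v)\ge2\tilde\Psi(\bar v)+\|v-y^*\|^2-(1-\epsilon)C_t.\tag{27}$$

**Induction.** Put $\epsilon_{-1}=\epsilon_0$ and $\Phi_t=\frac{\epsilon_{t-1}}{1-\tau}V_t^2+C_t$. We claim that $\ell^2\Phi_t\le Q_t^2$ for all $t\le t_0$. For $t=0$ this follows from (15).

Assume the claim for some $t<t_0$. The schedule (20) gives $\epsilon_t\le\epsilon_{t-1}/(1-\epsilon_{t-1})$ and $\tau\le(\frac{1+\tau}2)^2\le(1-\epsilon_t)(1-\epsilon_{t-1})$. Hence $\tau\epsilon_t\le(1-\epsilon_t)\epsilon_{t-1}$, and

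$$\Phi':=\frac{\epsilon\tau}{1-\tau}V_t^2+(1-\epsilon)C_t\le(1-\epsilon)\Phi_t\le\frac{Q_{t+1}^2}{\ell^2}<\varrho^2.$$

The last inequality holds because $\ell\varrho\ge2(1-\epsilon)Q_t\ge Q_t$.

Suppose that $\|y_{t+1}-y^*\|>\varrho$. Let $v$ be the point at distance $\varrho$ from $y^*$ on the segment to $y_{t+1}$. Convexity and (26) give $J(v)\le\max\{0,J(y_{t+1})\}\le\tau V_t^2/(1-\tau)$. Then (27) gives $\varrho^2\le\Phi'$, a contradiction. So (27) applies at $v=y_{t+1}$, where $\bar v=\bar y_{t+1}$. Combining it with (26) gives $\Phi_{t+1}\le\Phi'$, which proves the claim.

Since $Q_{t_0-1}\le\sqrt2/12$, the last damped stepsize is $(1-\tau)/2$. The claim then gives $\ell V_{t_0}\le\sqrt2\,Q_{t_0}$ and $E_{t_0}\le Q_{t_0}$. Thus $u_{t_0}\le2\sqrt2/12<1/4$.

**Number of damped steps.** A step with $\epsilon_t=(2Q_t)^{-1/3}$ lowers $(2Q_t)^{1/3}$ by at least $1/6$, because $(1-\epsilon)^{1/6}\le1-\epsilon/6$. There are at most $6(2Q_0)^{1/3}\le9Q^{1/3}$ such steps. Every other step multiplies $Q_t$ by at most $e^{-(1-\tau)/4}$, so there are at most $1+4\log(12Q_0)/(1-\tau)$ of them. As $12\sqrt2<17$, this proves (21). ∎

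## Appendix D: Proof of Theorem 3

It suffices to prove each term of (22), and each term of $\Lambda_t$, on its own instance. Fix $s\in\{0,\dots,t\}$, and put $d=(K+1)(t-s)$ and $y_0=0$. We specify a network through its off-diagonal weights $\pi_{ij}$, complete the rows with diagonal entries, and set $W=\delta I+(1-\delta)[\pi_{ij}]$. Some nodes are called *hard*. All the others hold $\frac m2x^2$.

### A. The hard functions

Let $\varphi$ be the odd function with $\varphi'(0)=1$ whose second derivative interpolates linearly the values $0,0,-12,8,0$ at the points $0,\frac14,\frac12,\frac34,1$ and vanishes beyond $1$. We have $\int_0^1\varphi''=-1$ and $\int_0^1x\varphi''(x)\,dx=0$, so $\varphi'(1)=\varphi(1)=0$. Thus $\varphi$ vanishes outside $(-1,1)$ and equals $x$ on $[-\frac14,\frac14]$. Also $|\varphi''|\le12$, and $\varphi''$ is $80$-Lipschitz.

Let $r_j=240\,b^{2^j}/\ell$. Then $r_0=Q/(3\ell)$, $r_j\le b\,r_{j-1}$, and $r_j/r_{j-1}^2=\ell/240$. For signs $\xi_0,\dots,\xi_s$, define $c_0=0$, $c_{j+1}=c_j+\xi_jr_j$, and

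$$G_\xi(x):=\tfrac32x^2-3\xi_0r_0x-3\sum_{j=1}^s\xi_j\,r_jr_{j-1}\,\varphi\Big(\frac{x-c_j}{r_{j-1}}\Big).$$

Term $j$ of the sum, with its first two derivatives, vanishes outside $I_j:=(c_j-r_{j-1},c_j+r_{j-1})$. It is affine where $|x-c_j|\le r_{j-1}/4$. That region contains $I_{j+1}$ and $c_{s+1}$, since both lie within $2r_j$ of $c_j$.

Consequently, at each point at most one term of the sum has a nonzero second derivative. So $|G_\xi''-3|\le36b\le1$, and $G_\xi''$ is Lipschitz with constant $3\cdot80\cdot\ell/240=\ell$. Moreover $G_\xi'(c_{s+1})=3c_{s+1}-3\sum_{j=0}^s\xi_jr_j=0$. The minimizer of $G_\xi$ is therefore

$$c_{s+1}=c_s+\xi_sr_s,\qquad|c_{s+1}|\le\tfrac32r_0=\frac Q{2\ell}.\tag{28}$$

### B. Hiding the last sign

Each hard node holds $mG_\xi$ with its own signs, up to a quadratic term that does not depend on the signs. We choose the signs successively for $j=0,\dots,s-1$.

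By induction, the evaluation points of iteration $j$ depend only on signs of index below $j$. The two candidates for $I_{j+1}$ are the disjoint intervals $(c_j-2r_j,c_j)$ and $(c_j,c_j+2r_j)$. At each hard node, choose $\xi_j$ so that its evaluation point lies outside $I_{j+1}$. Since the intervals are nested, the values returned do not depend on $\xi_{j+1},\dots,\xi_s$. This continues the induction.

Finally, give all hard nodes a common last sign $\xi_s=\pm1$. The two resulting instances produce identical executions in iterations $0,\dots,s-1$, after which $d$ rounds remain. Hence *every node more than $d$ hops from all hard nodes gives the same output on both instances*. If $s=t$, this holds for every node.

### C. Euclidean setting

Take a path with nodes $0,\dots,N$, where $N\ge d+2$ and $\theta^{2(N-d)}\le1/5$. Node $0$ is hard, $0<\pi_{01}\le1/2$, and $\pi_{i,i+1}=1/2$ for $i\ge1$.

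Minimizing $F$ over $x_1,\dots,x_N$ gives $x_i=\chi_ix_0$. The equations at the nodes $i\ge2$ are $2(1+\mu)\chi_i=\chi_{i-1}+\chi_{i+1}$, with $\chi_{N+1}:=\chi_N$. For $i\ge1$, the coefficient $\chi_i$ is thus proportional to $\theta^i+\theta^{2N+1-i}$, and $\theta\le\chi_{i+1}/\chi_i\le1$. The equation at node $1$ gives

$$1\ge\chi_1=\frac{\pi_{01}}{\pi_{01}+\mu+\frac12(1-\chi_2/\chi_1)}\ge\frac{\pi_{01}}{\pi_{01}+(1-\theta)/(2\theta)}.\tag{29}$$

Summing a geometric series, we obtain

$$\sum_{i>d}\chi_i^2\ge\chi_1^2\theta^{2d}\,\frac{1-\theta^{2(N-d)}}{1-\theta^2}\ge\frac{2\chi_1^2\theta^{2d}}{5(1-\theta)}.\tag{30}$$

After this partial minimization, $F/(\alpha m)$ equals $f_0(x_0)/m+\frac\nu2x_0^2$, where $\nu=\pi_{01}(1-\chi_1)/\mu$.

*First two terms of (22).* Take $\pi_{01}=\theta\mu=(1-\theta)^2/2$. Then $0\le\nu\le1$, and (29) gives $\chi_1\ge\frac45\theta(1-\theta)$. Let $f_0=m(G_\xi-\frac\nu2x^2)$, whose second derivative is $L$-Lipschitz and lies in $[m,4m]$. The reduced objective is $G_\xi$, so $x_0^*=c_s+\xi_sr_s$. By (28) and $G_\xi''\le4$,

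$$\frac{2(F(0)-F(y^*))}{\alpha m}\le4c_{s+1}^2\le\frac{Q^2}{\ell^2},$$

which is the initial condition.

The nodes $i>d$ give the same outputs for both values of $\xi_s$, while their optimal values differ by $2\chi_ir_s$. By the triangle inequality and (30), one of the two instances has

$$E_t\ge\ell r_s\Big(\sum_{i>d}\chi_i^2\Big)^{1/2}\ge\tfrac12\,\ell r_s\,\theta^{d+1}\sqrt{1-\theta}=120\,\theta\kappa\,\tau^{t-s}b^{2^s}.$$

For $s=t$, node $0$ also gives the same output on both instances, so one of them has $E_t\ge\ell r_t=240\,b^{2^t}$.

*Third term of (22).* Take $s=0$ and $\pi_{01}=1/2$. Then (29) gives $\chi_1\ge\theta$, and so $1+\nu\le1/(1-\theta)$. Let $f_0=m(\frac12x^2-(1+\nu)cx)$ with $c=\pm\sqrt{1-\theta}\,Q/\ell$. Then $x_0^*=c$, and $2(F(0)-F(y^*))/(\alpha m)=(1+\nu)c^2\le Q^2/\ell^2$. The nodes $i>d$ cannot learn the sign of $c$. By (30), one of the two signs gives $E_t\ge\frac12\theta\tau^tQ$.

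### D. Worst node setting

Take the complete $A$-ary tree of depth $d+1$, with $\pi_{ij}=1/(A+1)$ on every edge. The leaves are hard, and each holds $mG_\xi$. The optimality conditions are

$$\sum_j\pi_{ij}(x_i^*-x_j^*)+\frac\mu mf_i'(x_i^*)=0.\tag{31}$$

At a node where $x_i^*$ is largest, (31) gives $f_i'(x_i^*)\le0$, so $x_i^*\le\arg\min f_i$. The reverse inequality holds where $x_i^*$ is smallest. By (28), $\|y^*\|_\infty\le Q/(2\ell)$, and the initial condition holds.

Now let $A$ grow with all other parameters fixed. The bound on $\|y^*\|_\infty$ makes the following estimates uniform in the signs. At a leaf, (31) gives $f_i'(x_i^*)=O(1/A)$, so strong convexity yields $x_i^*=c_s+\xi_sr_s+O(1/A)$. At any other node, (31) says that $(1+\mu)x_i^*$ equals the mean over its children up to $O(1/A)$. Averaging level by level gives

$$x^*_{\rm root}=\rho_1^{d+1}(\bar c_s+\xi_sr_s)+O(1/A),$$

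where $\bar c_s$ is the mean of the leaves' values $c_s$.

The root is $d+1$ hops from every leaf, so its output does not depend on $\xi_s$. For large $A$, one of the two instances therefore has

$$E_t\ge\tfrac12\,\ell r_s\,\rho_1^{d+1}=120\,\rho_1\tau^{t-s}b^{2^s}.$$

This proves the second term of (22), and the case $s=0$ is the third. For $s=t$, the same argument at a leaf gives $E_t\ge\frac12\ell r_t=120\,b^{2^t}$. ∎

## References

[1] A. Mokhtari, Q. Ling, and A. Ribeiro, "Network Newton–Part I: Algorithm and convergence," arXiv:1504.06017, 2015.

[2] A. Mokhtari, Q. Ling, and A. Ribeiro, "Network Newton–Part II: Convergence rate and implementation," arXiv:1504.06020, 2015.

[3] A. Nedić and A. Ozdaglar, "Distributed subgradient methods for multi-agent optimization," *IEEE Trans. Autom. Control*, vol. 54, 2009.

[4] D. Bajović, D. Jakovetić, N. Krejić, and N. Krklec Jerinkić, "Newton-like method with diagonal correction for distributed optimization," *SIAM J. Optim.*, vol. 27, 2017.

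[5] F. Mansoori and E. Wei, "A fast distributed asynchronous Newton-based optimization algorithm," *IEEE Trans. Autom. Control*, vol. 65, 2020.

[6] D. Jakovetić, N. Krejić, and G. Malaspina, "Distributed inexact Newton method with adaptive step sizes," arXiv:2305.13985, 2023.

[7] R. Dembo, S. Eisenstat, and T. Steihaug, "Inexact Newton methods," *SIAM J. Numer. Anal.*, vol. 19, 1982.

[8] J. Zhang, K. You, and T. Başar, "Distributed adaptive Newton methods with global superlinear convergence," *Automatica*, vol. 138, 2022.

[9] A. Agafonov et al., "Decentralized inexact cubic Newton method with consensus procedure," arXiv:2605.21169, 2026.

[10] A. Sadiev et al., "Decentralized personalized federated learning: Lower bounds and optimal algorithm for all personalization modes," arXiv:2107.07190, 2021.

[11] A. Nemirovski and D. Yudin, *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

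[12] Y. Arjevani, O. Shamir, and R. Shiff, "Oracle complexity of second-order methods for smooth convex optimization," *Math. Program.*, vol. 178, 2019.

[13] P.-L. Lions and B. Mercier, "Splitting algorithms for the sum of two nonlinear operators," *SIAM J. Numer. Anal.*, vol. 16, 1979.

[14] T. Sherson, R. Heusdens, and W. B. Kleijn, "Derivation and analysis of the primal-dual method of multipliers based on monotone operator theory," *IEEE Trans. Signal Inf. Process. Netw.*, vol. 5, 2019.

[15] L. Briceño-Arias and F. Roldán, "Optimal leveraging of smoothness and strong convexity for Peaceman–Rachford splitting," arXiv:2601.12190, 2026.

[16] P. Giselsson and S. Boyd, "Linear convergence and metric selection for Douglas–Rachford splitting and ADMM," *IEEE Trans. Autom. Control*, vol. 62, 2017.

[17] N. Doikov, "Primal acceleration of Newton's method," arXiv:2608.21359, 2026.

[18] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massoulié, "Optimal algorithms for smooth and strongly convex distributed optimization in networks," in *Proc. ICML*, 2017.
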